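\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\1}{\mathds{1}}
\newcommand{\ox}{\otimes}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\NDI}{N_{\mathrm{DI}}}
\newcommand{\CDI}{\dot C_{\mathrm{DI}}}

\begin{document}

\title{Deterministic Identification over Quantum Channels with Resettable Memory and Matrix Product Code Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Colomer, Deppe, Boche and Winter showed that the deterministic identification (DI) capacity of a memoryless classical-quantum channel with finite-dimensional output lies between one quarter and one half of the lower Minkowski dimension of its square-root output set. Their codes need product output states. We lift this restriction and obtain exact formulas. The tool is a hypothesis testing lemma for arbitrary packings of quantum states. It implies that the capacity equals the packing rate of the outputs, with a strong converse, whenever code words can be concatenated into nearly independent blocks. We evaluate this rate for channels with finite-dimensional output and quantum memory, a semialgebraic alphabet, and a word that resets the memory. It is half the dimension per channel use of the output set, and a fixed product measurement attains it. In particular, over a finite-dimensional quantum channel $A\to B$ of linear rank $r$, encoders with a $\chi$-dimensional quantum memory have capacity $(r-1)\chi^4/2$. If the channel is injective, pure matrix product states of bond dimension $\chi$ have capacity $(|A|-1)\chi^2$. For memoryless channels with arbitrary alphabets, the upper bound of Colomer \emph{et al.} is tight.
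\end{abstract}

\section{Introduction}
In identification, the receiver selects a message and asks whether it is the one that was sent. With randomized encoders, the number $N$ of identifiable messages grows doubly exponentially in the block length $n$, both for classical \cite{AD} and for quantum channels \cite{Loeber}. Deterministic encoders are weaker, but continuous input alphabets still allow the \emph{linearithmic} growth $\log N\sim Rn\log n$ \cite{SPBD,CDBW:classical}. Here $\log$ is the binary logarithm.

Over a quantum channel, the growth depends on the correlations allowed inside a code word. Product states give linearithmic growth \cite{CDBW:classical}, whereas unrestricted pure states already restore the doubly exponential one \cite{CDBW:pure}. In between lie the states prepared by a device with bounded quantum memory. To treat these together with channels that have a memory of their own, we use the following setting. A \emph{general cq-channel} $W$ is a sequence of maps $W^{(n)}:\cX_n\to\cS(B^n)$ on nonempty sets, with $B$ a separable Hilbert space. Its output sets are $\Omega_n=W^{(n)}(\cX_n)$.

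\begin{definition}
An $(n,N,\lambda_1,\lambda_2)$-\emph{DI code} consists of outputs $\omega_1,\dots,\omega_N\in\Omega_n$ and tests $0\le E_j\le\1$ with
\[
 \Tr\omega_jE_j\ge1-\lambda_1,\qquad \Tr\omega_kE_j\le\lambda_2\quad(j\ne k).
\]
It is \emph{simultaneous} if each $E_j$ is a sum of elements of one common finite POVM. We write $\NDI(n,\lambda_1,\lambda_2)$ and $\NDI^{\mathrm{sim}}(n,\lambda_1,\lambda_2)$ for the suprema of the respective code sizes.
\end{definition}

Throughout, $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$. The DI capacity is
\[
 \CDI(W)=\inf_{\lambda_1,\lambda_2}\liminf_{n\to\infty}\frac{\log\NDI(n,\lambda_1,\lambda_2)}{n\log n}.
\]
The simultaneous capacity $\CDI^{\mathrm{sim}}$ uses $\NDI^{\mathrm{sim}}$, and the optimistic capacity $\CDI^{\mathrm{opt}}$ uses $\limsup$. Our starting point is the following result.

\begin{theorem}[Colomer \emph{et al.} \cite{CDBW:quantum}]\label{thm:old}
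Let $W:\cX\to\cS(B)$ be memoryless, $|B|<\infty$, and $\widetilde\cX=W(\cX)$. With $\underline d_M$ the lower Minkowski dimension,
\[
 \tfrac14\,\underline d_M\Big(\sqrt{\widetilde\cX}\Big)\le\CDI(W)\le\tfrac12\,\underline d_M\Big(\sqrt{\widetilde\cX}\Big).
\]
The same holds for a quantum channel $\cN$ whose code words are products of states from a set $\cX$, with $\widetilde\cX=\cN(\cX)$.
\end{theorem}

The lower bound rests on a Hypothesis Testing Lemma for entropy typical projectors. That lemma concerns product states, and the code construction needs trace distances $1-2^{-\Theta(\sqrt n)}$, which causes the factor $\frac14$. The factor $\frac12$ was attained in \cite{CDBW:quantum} for pure outputs. Layered codes \cite{galaxy} have since attained it for Gaussian channels \cite{CDBW:Gauss}, and for Bernoulli, Poisson and related classical channels with one-dimensional image \cite{CDBW:Bernoulli}. Lattice codes attain it for additive Gaussian noise with memory \cite{HB}. None of these results covers entangled outputs.

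In Section \ref{sec:lemma} we prove a testing lemma that asks only for a constant trace distance and assumes nothing about the structure of the states. In Section \ref{sec:DI} we deduce that the capacity equals the packing rate of $\Omega_n$ for every \emph{concatenable} channel (Definition \ref{def:concat}). In the memoryless case this closes the gap in Theorem \ref{thm:old}. We then extend the dimension formula to channels with quantum memory. If the output and the memory are finite-dimensional, the alphabet is semialgebraic and the memory can be reset, we prove
\begin{equation}\label{eq:main}
 \CDI(W)=\CDI^{\mathrm{sim}}(W)=\frac12\lim_{n\to\infty}\frac{\dim\Omega_n}{n}.
\end{equation}

In Section \ref{sec:example} we evaluate Eq.~\eqref{eq:main} for matrix product code words on a finite-dimensional quantum channel. An encoder memory of dimension $\chi$ multiplies the product-state capacity by exactly $\chi^4$. For pure code words on an injective channel, the factor is $\chi^2$. Section \ref{sec:conclusions} discusses the hypotheses and what remains open.

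\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms. A \emph{$c$-packing} is a finite set of states with $\frac12\|\rho-\rho'\|_1>c$ for all distinct members. We let $P_c(\Omega)$ be the supremum of the sizes of $c$-packings in $\Omega$. Its measured version is $P_c^{\mathrm{sim}}(\Omega)=\sup_\Lambda P_c(\Lambda(\Omega))$, where $\Lambda$ ranges over finite POVMs, viewed as maps to diagonal states.

The relative entropy $D(\tau\|\sigma)=\Tr\tau(\ln\tau-\ln\sigma)$ satisfies Pinsker's inequality $\|\tau-\sigma\|_1^2\le2D(\tau\|\sigma)$. The affinity $\mathsf a=\Tr\sqrt\rho\sqrt\sigma=1-\frac12\|\sqrt\rho-\sqrt\sigma\|_2^2$ is multiplicative under tensor products, and \cite{PS,Holevo}
\begin{equation}\label{eq:affinity}
 1-\mathsf a\le\tfrac12\|\rho-\sigma\|_1\le\sqrt{1-\mathsf a^2}.
\end{equation}

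We also use the Gilbert--Varshamov bound. For $0<t<1$, at most $2^LP^{tL}$ words in $[P]^L$ lie at Hamming distance less than $tL$ from a given word. Hence a maximal code $\mathcal U$ of minimum distance at least $tL$ has
\begin{equation}\label{eq:GV}
 |\mathcal U|\ge2^{-L}P^{(1-t)L}.
\end{equation}

\begin{definition}\label{def:concat}
A general cq-channel is \emph{concatenable} if there are integers $0\le g_k=o(k)$ and reals $\xi_k=o((\log k)^{-6})$ with the following property. Whenever $n\ge L(k+g_k)$, there is a quantum channel $\cR:B^n\to(B^k)^{\ox L}$ such that, for all $\omega_1,\dots,\omega_L\in\Omega_k$, some $\omega\in\Omega_n$ satisfies
\[
 \tfrac12\|\cR(\omega)-\omega_1\ox\cdots\ox\omega_L\|_1\le L\xi_k .
\]
\end{definition}

This holds with $g_k=\xi_k=0$ for memoryless cq-channels. It also holds for $\cN^{\ox n}$ with any family of admissible inputs that is closed under tensor products, however entangled its members are.

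\begin{definition}\label{def:memory}
A \emph{channel with memory} is given by a system $M$, an initial state $\mu\in\cS(M)$, and an alphabet $\cX$ of quantum channels $\Phi:M\to B\ox M$. The output of a word $\Phi_1\dots\Phi_n$ is obtained by applying the letters in turn to the memory and finally discarding $M$. A \emph{reset word} is a word that acts on $M$ as $X\mapsto(\Tr X)\mu$ once its outputs are discarded.
\end{definition}

A channel with a reset word is concatenable: insert that word between the blocks and let $\cR$ discard the surplus outputs. It is enough to have, for some $a>0$ and all $g$, a word of length $g$ that resets up to an error $O(g^{-a})$ in diamond norm. In that case take $g_k=\lceil\sqrt k\,\rceil$.

For a metric space $F$, let $\Gamma_\delta(F)$ be the least number of sets of diameter at most $\delta$ that cover $F$. Let $\Pi_\delta(F)$ be the supremum of the sizes of subsets with pairwise distances at least $\delta$. Then
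\[
 \underline d_M(F)=\liminf_{\delta\to0}\frac{\log\Gamma_\delta(F)}{\log(1/\delta)}=\liminf_{\delta\to0}\frac{\log\Pi_\delta(F)}{\log(1/\delta)},
\]
and $\overline d_M$ is defined with $\limsup$. The set $\sqrt{\widetilde\cX}=\{\sqrt\rho:\rho\in\widetilde\cX\}$ carries the Hilbert--Schmidt metric.

Finally, a set is \emph{semialgebraic} if it is a finite Boolean combination of solution sets of real polynomial inequalities. A map is semialgebraic if its graph is, and channels are identified with their Choi matrices. We need these standard facts about semialgebraic sets and maps \cite{vdD,YC}.
\begin{itemize}
\item[(S1)] First-order definitions preserve semialgebraicity. Dimension is additive on products, is the maximum on finite unions, and does not increase under maps.
\item[(S2)] Every map has a semialgebraic right inverse on its image.
\item[(S3)] For $F\subset\mathbb R^a\times\mathbb R^b$, the union of the fibres over $\mathbb R^a$ of dimension $j$ is semialgebraic, of dimension at most $j+a$.
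\item[(S4)] A bounded nonempty set $F$ has $\Gamma_\delta(F)=\Theta(\delta^{-\dim F})$ as $\delta\to0$.
\item[(S5)] Under a polynomial map on an affine space, all nonempty open semialgebraic subsets have images of the same dimension, namely the maximal rank of the differential.
\end{itemize}

\section{Hypothesis Testing Lemma for arbitrary packings}\label{sec:lemma}
A packing provides a test for each pair of states. Identification needs one test per state that works against all the others, so it is a question of separation from convex hulls \cite{Watanabe}. The same distinction underlies the convexified packings of \cite{AMST}. The next lemma shows that, after expurgation and at constant distance, $O(\log\log N)$ observables per state suffice to tell it from all the others.

\begin{lemma}\label{lemma:HTL}
Let $0<c<1$ and $N\ge2$. Let $m,J$ be positive integers with $2^m\ge8c^{-2}\ln N$, and put $\gamma=c/(8mJ)$. Every $c$-packing $\cA$ with $|\cA|\le N$ has a subset $\cC$ with
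\[
 |\cC|\ge\gamma^{3m}N^{-m/J}|\cA|
\]
and Hermitian operators $T_{\rho,l}$ ($\rho\in\cC$, $l\in[m]$) of norm at most $1$ such that, for all $\rho\ne\rho'$ in $\cC$,
\[
 \max_{l\in[m]}\Tr(\rho-\rho')T_{\rho,l}\ge\gamma .
\]
\end{lemma}

The proof splits the packing into nested cells and halves their relative entropy radius at each stage. Using one test per layer is an idea from \cite{galaxy,CDBW:Gauss}, and equalizing an entropy by the pigeonhole principle comes from \cite{CDBW:classical,CDBW:quantum}. The difficulty is that the norm of the observables must shrink together with the radius, although the likelihood ratios can stay large. We therefore restrict the variational formula for the relative entropy to bounded observables. Classical divergences of this kind are studied in \cite{DM}.

Fix a finite-dimensional state $\sigma>0$ and $\Delta>0$. For Hermitian $H$ put
\[
 \phi(H)=\ln\Tr e^{\ln\sigma+H},\qquad \sigma_H=e^{\ln\sigma+H-\phi(H)}.
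\]
For each state $\rho$ choose a maximizer $H_\rho$ in
\[
 D_\Delta(\rho)=\max_{\|H\|\le\Delta}\{\Tr\rho H-\phi(H)\},
\]
and put $\widehat\rho=\sigma_{H_\rho}$. For two states define
\begin{equation}\label{eq:beta}
 \beta(\rho,\zeta)=D_\Delta(\rho)-\Tr\rho H_\zeta+\phi(H_\zeta),
\end{equation}
so that $\beta(\rho,\rho)=0$.

\begin{lemma}\label{lemma:clip}
For all states $\rho,\zeta,\tau$ we have $0\le D_\Delta(\rho)\le2\Delta$ and
\begin{align}
 \|\rho-\widehat\rho\|_1&\le\|\rho-\tau\|_1+D(\tau\|\sigma)/\Delta,\label{eq:proxy}\\
 D(\widehat\rho\,\|\widehat\zeta)&\le\beta(\rho,\zeta).\label{eq:radius}
\end{align}
\end{lemma}
\begin{proof}
The definition of $\sigma_H$ gives the identity
\begin{multline}\label{eq:identity}
 \Tr\rho H-\phi(H)\\=D(\tau\|\sigma)-D(\tau\|\sigma_H)+\Tr(\rho-\tau)H .
\end{multline}
Hence
\begin{equation}\label{eq:weak}
 D_\Delta(\rho)\le D(\tau\|\sigma)+\Delta\|\rho-\tau\|_1 .
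\end{equation}
The choices $\tau=\sigma$ and $H=0$ give $0\le D_\Delta(\rho)\le2\Delta$.

The gradient of $\phi$ at $H$ is $\sigma_H$. Optimality of $H_\rho$ thus implies $\Tr(\rho-\widehat\rho)(H-H_\rho)\le0$ for all $\|H\|\le\Delta$, that is, $\Tr(\rho-\widehat\rho)H_\rho=\Delta\|\rho-\widehat\rho\|_1$. By Eq.~\eqref{eq:identity} with $\tau=\widehat\rho$ and $H=H_\rho$,
\begin{equation}\label{eq:strong}
 D_\Delta(\rho)=D(\widehat\rho\,\|\sigma)+\Delta\|\rho-\widehat\rho\|_1 .
\end{equation}
Together with Eq.~\eqref{eq:weak}, this gives Eq.~\eqref{eq:proxy}. Now subtract Eq.~\eqref{eq:identity}, with $\tau=\widehat\rho$ and $H=H_\zeta$, from Eq.~\eqref{eq:strong}:
\[
 \beta(\rho,\zeta)=D(\widehat\rho\,\|\widehat\zeta)+\Delta\|\rho-\widehat\rho\|_1-\Tr(\rho-\widehat\rho)H_\zeta .
\]
Since $\|H_\zeta\|\le\Delta$, Eq.~\eqref{eq:radius} follows.
\end{proof}

The function $\beta$ need not be a metric. We cluster with respect to it by a variant of the random-centre partitions of \cite{CKR,MN} that uses neither symmetry nor the triangle inequality.

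\begin{lemma}\label{lemma:cluster}
Let $|\cA|\le N$, let $J$ be a positive integer, and let $b:\cA^2\to[0,\infty)$ vanish on the diagonal. There are $\cA'\subset\cA$ with $|\cA'|\ge|\cA|/(4JN^{1/J})$, a map $z:\cA'\to\cA$ and an integer $0\le j<J$ such that, for $x,x'\in\cA'$,
\[
 b(x,z(x))\le j,\qquad b(x',z(x))>j+1\ \text{ if }z(x')\ne z(x).
\]
\end{lemma}
\begin{proof}
Put $\nu_j(x)=|\{z\in\cA:b(x,z)\le j\}|$. Let $j(x)$ be the least integer $j\ge0$ with $\nu_{j+1}(x)\le N^{(j+1)/J}$. Then $j(x)<J$. Also $\nu_{j(x)}(x)\ge N^{j(x)/J}$, by minimality if $j(x)>0$ and by $b(x,x)=0$ otherwise. Fix a value $j$ taken by at least $|\cA|/J$ points.

Mark the elements of $\cA$ independently with probability $p=\frac12N^{-(j+1)/J}$. Keep a point $x$ with $j(x)=j$ if exactly one marked $z$ has $b(x,z)\le j+1$, and this $z=:z(x)$ has $b(x,z)\le j$. This happens with probability
\[
 \nu_j(x)\,p\,(1-p)^{\nu_{j+1}(x)-1}\ge\tfrac14N^{-1/J}.
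\]
So some marking keeps the required number of points. If $z(x')\ne z(x)$, then $z(x)$ is a marked point other than $z(x')$, and therefore $b(x',z(x))>j+1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma:HTL}]
We may assume finite dimension. Indeed, for a large enough finite-rank projector $\Pi$, the channel $\rho\mapsto\Pi\rho\Pi\oplus\Tr(\1-\Pi)\rho$ keeps all distances in $\cA$ above $c$. Its adjoint pulls observables back without increasing their norm. We also restrict to the support of the average state of $\cA$.

Put $\eta=c/(2m)$ and $R_l=2^{-l}\ln N$. At stage $l=0,\dots,m$, the surviving states are partitioned into cells with the following property. Each cell has a reference state $\sigma>0$, and for each member $\rho$ there is a state $\tau$ with
\begin{equation}\label{eq:invariant}
 D(\tau\|\sigma)\le R_l,\qquad\|\rho-\tau\|_1\le l\eta .
\end{equation}
At stage $0$ the only cell is $\cA$, with $\sigma$ its average and $\tau=\rho$. Eq.~\eqref{eq:invariant} holds because $\rho\le N\sigma$.

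To pass to stage $l+1$, treat each cell separately. Use Lemma \ref{lemma:clip} with its reference state and $\Delta=R_l/\eta$, and note that
\[
 w:=R_{l+1}/J=2\gamma\Delta .
\]
Cover $[0,2\Delta]$ by $\lceil2/\gamma\rceil$ intervals of length $\gamma\Delta$, and keep the members whose value $D_\Delta(\rho)$ lies in the most populated interval. Apply Lemma \ref{lemma:cluster} to them with $b=\beta/w$. The fibres of $z$ are the new cells, and the fibre over $\zeta$ receives the reference state $\widehat\zeta>0$. For $\rho$ in this fibre, Eqs.~\eqref{eq:proxy}, \eqref{eq:radius} and \eqref{eq:invariant} give
\[
 D(\widehat\rho\,\|\widehat\zeta)\le jw\le R_{l+1},\qquad\|\rho-\widehat\rho\|_1\le(l+1)\eta .
\]
This is Eq.~\eqref{eq:invariant} at stage $l+1$.

For such $\rho$ set $T_{\rho,l+1}=H_\zeta/\Delta$. If $\rho'$ lies in the same old cell but in another new cell, Eq.~\eqref{eq:beta} yields
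\begin{align}
 \Tr(\rho-\rho')H_\zeta&=D_\Delta(\rho)-D_\Delta(\rho')\nonumber\\
 &\quad+\beta(\rho',\zeta)-\beta(\rho,\zeta)\nonumber\\
 &\ge-\gamma\Delta+w=\gamma\Delta .\label{eq:gap}
\end{align}
Since $\gamma\le1/(8J)$, we have $4J\lceil2/\gamma\rceil\le\gamma^{-3}$. Each stage therefore keeps at least a fraction $\gamma^3N^{-1/J}$ of the states.

Let $\cC$ be the set of survivors at stage $m$. As $R_m\le c^2/8$, Pinsker's inequality gives $\|\rho-\sigma\|_1\le m\eta+\sqrt{2R_m}\le c$ within each final cell. Two members of such a cell would have $\frac12\|\rho-\rho'\|_1\le c$, so the final cells are singletons. Any two survivors are thus first separated at some stage, where Eq.~\eqref{eq:gap} applies.
\end{proof}

\section{Identification via quantum channels with memory}\label{sec:DI}
The observables of Lemma \ref{lemma:HTL} have a small margin and need not commute. Both problems disappear once a few independent blocks are available.

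\begin{theorem}\label{thm:code}
Let $c,\epsilon,\lambda\in(0,1)$, and let $\omega_1,\dots,\omega_P$ be a $c$-packing with $P\ge2$. Suppose that the positive integer $L$ satisfies
\begin{equation}\label{eq:L}
 L\ge\frac{2^{10}m^5}{(\lambda\epsilon^2c)^2},\quad\text{where }m=\left\lceil\log\frac{8L\ln P}{(\epsilon c)^2}\right\rceil .
\end{equation}
Then there is $\cC\subset[P]^L$ with
\[
 \log|\cC|\ge(1-2\epsilon)L\log P-2L
\]
such that the states $\omega_u=\omega_{u_1}\ox\cdots\ox\omega_{u_L}$, $u\in\cC$, and suitable projectors $E_u$ form a DI code with both errors at most $\lambda$. If the $\omega_x$ are diagonal in a common basis, the $E_u$ can be chosen diagonal in the product basis.
\end{theorem}
\begin{proof}
Take $\mathcal U$ from Eq.~\eqref{eq:GV} with $t=\epsilon$. The states
\[
 \overline\omega_u=\frac1L\sum_{i=1}^L|i\rangle\langle i|\ox\omega_{u_i},\qquad u\in\mathcal U,
\]
form an $\epsilon c$-packing. Apply Lemma \ref{lemma:HTL} to it, with $N=P^L$ and $J=\lceil m/\epsilon\rceil$. Its margin is $\gamma\ge\epsilon^2c/(16m^2)$, so Eq.~\eqref{eq:L} gives
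\begin{equation}\label{eq:Lgamma}
 L\ge4m/(\lambda\gamma)^2\ge3m\log(1/\gamma).
\end{equation}
We obtain $\cC\subset\mathcal U$ with $|\cC|\ge2^{-L}P^{-\epsilon L}|\mathcal U|$, as required, and observables $T_{u,l}$.

Let $T^{(i)}_{u,l}$ be the operator $\langle i|T_{u,l}|i\rangle$ acting on the $i$-th tensor factor, and put
\[
 X_{u,l}=\frac1L\sum_{i=1}^LT_{u,l}^{(i)}-(\Tr\overline\omega_uT_{u,l})\1 .
\]
In the product state $\omega_{u'}$, this observable has mean $\Tr(\overline\omega_{u'}-\overline\omega_u)T_{u,l}$ and variance at most $1/L$. With $\theta=\sqrt{m/(\lambda L)}$, define the spectral projector
\[
 E_u=\{Q_u\le\theta^2\},\qquad Q_u=\sum_{l=1}^mX_{u,l}^2 .
\]
Since $\Tr\omega_uQ_u\le m/L$, Markov's inequality bounds the error of the first kind by $\lambda$.

For $u'\ne u$, some $X=X_{u,l}$ has mean $a\le-\gamma$ in $\omega_{u'}$. From $E_uX^2E_u\le E_uQ_uE_u\le\theta^2\1$ we get $\|E_uX\|\le\theta$. Writing $aE_u=E_uX-E_u(X-a\1)$, we find
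\begin{align*}
 \gamma\|E_u\sqrt{\omega_{u'}}\|_2&\le\|E_uX\|+\|(X-a\1)\sqrt{\omega_{u'}}\|_2\\
 &\le\theta+L^{-1/2}\le2\theta .
\end{align*}
Thus $\Tr\omega_{u'}E_u\le4\theta^2/\gamma^2\le\lambda$, by Eq.~\eqref{eq:Lgamma}.

For diagonal states, replace each $T^{(i)}_{u,l}$ by its diagonal part. This preserves the means and the norm bound.
\end{proof}

At fixed $c,\epsilon,\lambda$, only $O((\log\log P)^5)$ blocks are needed as $P\to\infty$. Each block can therefore have length $n^{1-o(1)}$, and cutting a word into such blocks costs nothing on the scale $n\log n$.

\begin{theorem}\label{thm:packing}
For every concatenable channel, every $c\in(0,1)$ and all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
\[
 \liminf_{n\to\infty}\frac{\log\NDI(n,\lambda_1,\lambda_2)}{n\log n}=\liminf_{n\to\infty}\frac{\log P_c(\Omega_n)}{n\log n}.
\]
The same holds with $\limsup$ on both sides. Both statements remain true with $\NDI^{\mathrm{sim}}$ and $P_c^{\mathrm{sim}}$ in place of $\NDI$ and $P_c$.
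\end{theorem}
\begin{proof}
The outputs of a code have pairwise trace distance at least $1-\lambda_1-\lambda_2$. Hence
\begin{equation}\label{eq:converse}
 \NDI(n,\lambda_1,\lambda_2)\le P_c(\Omega_n)\quad\text{if }c<1-\lambda_1-\lambda_2 .
\end{equation}

For achievability fix any $c\in(0,1)$, $0<\epsilon<\frac12$ and $\lambda=\frac12\min\{\lambda_1,\lambda_2\}$. Put $P(k)=\min\{P_c(\Omega_k),2^{k^2}\}$. This truncation changes neither the lower nor the upper limit of the packing rate.

Let $k\to\infty$ and $L\sim(\log k)^6$. For $P=P(k)\ge2$ we have $m=O(\log k)$, so Eq.~\eqref{eq:L} eventually holds. Also $L\xi_k\to0$. Realize the states of Theorem \ref{thm:code} as in Definition \ref{def:concat}, and use the tests $\cR^\dagger(E_u)$. The errors are at most $\lambda+L\xi_k$. Thus, for large $k$ and $n\ge L(k+g_k)$,
\begin{equation}\label{eq:achieve}
 \log\NDI(n,\lambda_1,\lambda_2)\ge(1-2\epsilon)L\log P(k)-2L .
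\end{equation}
For $P(k)=1$ this is trivial.

For the lower limit, given $n$, take $L=\lceil(\log n)^6\rceil$ and the largest $k$ with $L(k+g_k)\le n$. For the upper limit, given $k$, take $L=\lceil(\log k)^6\rceil$ and $n=L(k+g_k)$. In both cases $n\sim Lk$ and $\log n\sim\log k$. Dividing Eq.~\eqref{eq:achieve} by $n\log n$ and letting $\epsilon\to0$ proves ``$\ge$'' for all $c,\lambda_1,\lambda_2$.

Combined with Eq.~\eqref{eq:converse} for small errors, this shows that the packing rate at any $c'$ is at most the packing rate at any $c$. So it does not depend on $c$, and Eq.~\eqref{eq:converse} gives ``$\le$'' in all cases.

For a simultaneous code, the measured outputs form a packing, which gives the analogue of Eq.~\eqref{eq:converse}. For achievability, apply the diagonal case of Theorem \ref{thm:code} to a packing in $\Lambda(\Omega_k)$ of size $\min\{P_c^{\mathrm{sim}}(\Omega_k),2^{k^2}\}$. All tests are then sets of outcomes of the measurement $\Lambda^{\ox L}\circ\cR$.
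\end{proof}

The packing rate of a memoryless channel follows from the estimates of \cite{CDBW:classical,CDBW:quantum}. We repeat the short argument, which does not need finite dimension.

\begin{corollary}\label{cor:memoryless}
For a memoryless cq-channel with any alphabet and separable output space,
\[
 \CDI(W)=\tfrac12\,\underline d_M\Big(\sqrt{\widetilde\cX}\Big),\quad
 \CDI^{\mathrm{opt}}(W)=\tfrac12\,\overline d_M\Big(\sqrt{\widetilde\cX}\Big).
\]
For diagonal outputs, diagonal projectors suffice as tests.
\end{corollary}
\begin{proof}
Partition $\sqrt{\widetilde\cX}$ into sets of diameter at most $\delta=1/(2\sqrt n)$. Two words that lie letterwise in the same parts have $\mathsf a^2\ge(1-\delta^2/2)^{2n}\ge\frac34$. By Eq.~\eqref{eq:affinity}, $P_{1/2}(\Omega_n)\le\Gamma_\delta^n$.

Next, apply Eq.~\eqref{eq:GV} to letters at pairwise distance at least $\delta'=\sqrt{2/(tn)}$. Distinct code words have $\mathsf a\le e^{-1}<\frac12$, so $P_{1/2}(\Omega_n)\ge2^{-n}\Pi_{\delta'}^{(1-t)n}$.

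By monotonicity in the scale, both Minkowski dimensions can be computed along any sequence of scales $\mathrm{const}/\sqrt n$. Let $t\to0$ and apply Theorem \ref{thm:packing}. The last claim follows from the diagonal case of Theorem \ref{thm:code}, since $\cR$ is here a partial trace.
\end{proof}

With memory, the packing rate is harder to compute for two reasons. Many parameters of the letters never show in the output, and they must not be counted. Moreover, the usual covering of a tensor network rounds each parameter to precision $1/n$ \cite{MNouy}, which would lose a factor of two. The next proof deals with these points in turn.

\begin{theorem}\label{thm:memory}
Consider a channel with memory such that $B$ and $M$ are finite-dimensional, $\cX$ is semialgebraic, and a reset word exists. Then $d=\lim_n\frac1n\dim\Omega_n$ exists, and for all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$,
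\[
 \lim_{n\to\infty}\frac{\log\NDI(n,\lambda_1,\lambda_2)}{n\log n}=\frac d2 .
\]
This rate is attained by simultaneous codes that measure every output with any one fixed finite, informationally complete POVM on $B$.
\end{theorem}
\begin{proof}
Put $d_n=\dim\Omega_n\le n\dim\cX$, and let $g$ be the length of the reset word. All products of a state in $\Omega_k$ and a state in $\Omega_l$ are marginals of states in $\Omega_{k+g+l}$. So $d_{k+g+l}\ge d_k+d_l$, and $d$ exists by Fekete's lemma applied to $k\mapsto d_{k-g}$.

\emph{Achievability.} Follow each block of $k$ letters by the reset word, and measure its $k$ outputs with the given POVM. This produces a memoryless classical channel. Its square-root output set is an injective semialgebraic image of $\Omega_k$, so it has Minkowski dimension $d_k$ by (S1) and (S4). Corollary \ref{cor:memoryless} gives the rate $d_k/(2(k+g))$, which tends to $d/2$.

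\emph{Converse, step 1: the visible part of a block.} Fix $k$ and consider words of $s$ blocks of length $k$. Let $\cF$ be the semialgebraic set of channels $\Psi:M\to B^k\ox M$ realized by one block. Identify the Hermitian operators on $M$ isometrically with $\mathbb R^q$, where $q=|M|^2$, and let $e$ represent $\1$. In a Hermitian operator basis $(F_a)$ on $B^k$, write
\[
 \Psi(X)=\sum_aF_a\ox K_aX
\]
with real $q\times q$ matrices $K_a$. The output of $\Psi_1\dots\Psi_s$ has coordinates
\begin{equation}\label{eq:coordinates}
 \omega(a_1,\dots,a_s)=e^{\mathsf T}K^{(s)}_{a_s}\cdots K^{(1)}_{a_1}\mu .
\end{equation}
As in the theory of finitely correlated states \cite{FNW}, consider for $0\le b\le s$ the spans over all prefixes and all suffixes,
\begin{align*}
 U_b&=\operatorname{span}\{K^{(b)}_{a_b}\cdots K^{(1)}_{a_1}\mu\},\\
 V_b&=\operatorname{span}\{(K^{(s)}_{a_s}\cdots K^{(b+1)}_{a_{b+1}})^{\mathsf T}e\}.
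\end{align*}
Represent a quadruple $\pi=(U,U',V,V')$ of subspaces by their orthogonal projectors $\mathsf P_U,\dots,\mathsf P_{V'}$, that is, by a point of $\mathbb R^{4q^2}$. Define
\[
 \cF(\pi)=\Big\{\Psi\in\cF:\sum_aK_aU=U',\ \sum_aK_a^{\mathsf T}V'=V\Big\}.
\]
Call $v_\pi(\Psi)=(\mathsf P_{V'}K_a\mathsf P_U)_a$ the \emph{visible part} of $\Psi$, and put $j(\pi)=\dim v_\pi(\cF(\pi))$.

Given a word, let $\pi_b=(U_{b-1},U_b,V_{b-1},V_b)$. The word belongs to $\prod_b\cF(\pi_b)$. By induction from both ends, every word in this product has the same spaces $U_b$ and $V_b$. We claim that
\begin{equation}\label{eq:sumj}
 \sum_{b=1}^sj(\pi_b)\le d_{sk}+2q^2s .
\end{equation}
To see this, take any word in the product, with output $\omega$. For each $b$ choose prefixes $\alpha$ whose vectors $x_\alpha$ form a basis of $U_{b-1}$, and suffixes $\alpha'$ whose vectors $y_{\alpha'}$ form a basis of $V_b$. Then
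\[
 y_{\alpha'}^{\mathsf T}K_a^{(b)}x_\alpha=\omega(\alpha,a,\alpha').
\]
So all visible parts are rational functions of $\omega$ and of the at most $2q^2s$ coordinates of the basis vectors. There are finitely many choices of prefixes and suffixes. Hence $\prod_bv_{\pi_b}(\cF(\pi_b))$ is covered by finitely many semialgebraic images of subsets of $\Omega_{sk}\times\mathbb R^{2q^2s}$, and (S1) proves the claim.

\emph{Step 2: removing the invisible parameters.} Apply (S2) to the map $(\pi,\Psi)\mapsto(\pi,v_\pi(\Psi))$ on $\{(\pi,\Psi):\Psi\in\cF(\pi)\}$. This selects, semialgebraically, one representative in $\cF(\pi)$ for each $\pi$ and each visible part. Let $\cF_j$ be the set of all representatives with $j(\pi)=j$. By (S3) and (S1),
\begin{equation}\label{eq:dimFj}
 \dim\cF_j\le j+4q^2 .
\end{equation}
There are finitely many nonempty sets $\cF_j$, and they do not depend on $s$.

Replace the blocks of a word by their representatives, one at a time. The word stays in $\prod_b\cF(\pi_b)$. Each coordinate in Eq.~\eqref{eq:coordinates} has the form $y^{\mathsf T}K_a^{(b)}x$ with $x\in U_{b-1}$ and $y\in V_b$, so the output does not change. Thus every state in $\Omega_{sk}$ comes from a word in some $\cF_{j_1}\times\dots\times\cF_{j_s}$ with $\sum_bj_b\le d_{sk}+2q^2s$.

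\emph{Step 3: rounding to precision $s^{-1/2}$.} By (S2), choose Stinespring isometries $S_\Psi:M\to B^k\ox B'\ox M$ semialgebraically in $\Psi$, with a fixed finite-dimensional environment $B'$. Let $0<\delta<1$. The constants below may depend on the channel and on $k$, but not on $s$ or $\delta$.

By Eq.~\eqref{eq:dimFj} and (S4), the set $\{S_\Psi:\Psi\in\cF_j\}$ splits into $O(\delta^{-j-4q^2})$ pieces of operator-norm diameter at most $\delta$. Fix a member $S_0$ of each piece. The contraction $S_0^\dagger S$ on $M$ has only $2q$ real coordinates. We can therefore divide the piece into $O(\delta^{-4q})$ parts, on each of which $S_0^\dagger S$ varies by at most $\delta^2$. This gives $O(\delta^{-j-8q^2})$ parts in all. For $S,S'$ in the same part,
\[
 S^\dagger S'-\1=(S-S_0)^\dagger(S'-S)+S_0^\dagger(S'-S)
\]
has norm at most $2\delta^2$.

Now let two words have isometries $S_b,S_b'$ in the same part for every $b$. Applied to a purification of $\mu$, they produce purifications of the outputs $\omega,\omega'$. Their overlap is $\Tr\mu Y_1$, where
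\[
 Y_{s+1}=\1,\qquad Y_b=S_b^\dagger(\1\ox Y_{b+1})S_b'.
\]
Since $\|Y_b-\1\|\le\|Y_{b+1}-\1\|+2\delta^2$, the overlap is within $2s\delta^2$ of $1$. Therefore
\[
 \tfrac12\|\omega-\omega'\|_1\le\sqrt{1-|\Tr\mu Y_1|^2}\le2\delta\sqrt s .
\]
Take $\delta=c/(2\sqrt s)$ with $c\in(0,1)$. A $c$-packing then has at most one member for each choice of $(j_b)$ and of parts. By step 2, for some constant $C$,
\[
 P_c(\Omega_{sk})\le C^s\,(2\sqrt s/c)^{d_{sk}+10q^2s}.
\]
For general $n$ take $s=\lceil n/k\rceil$. The states in $\Omega_n$ are marginals of states in $\Omega_{sk}$, so $P_c(\Omega_n)\le P_c(\Omega_{sk})$. It follows that
\[
 \limsup_{n\to\infty}\frac{\log P_c(\Omega_n)}{n\log n}\le\frac d2+\frac{5q^2}{k}.
\]
Let $k\to\infty$ and use Eq.~\eqref{eq:converse}.
\end{proof}

\section{Example: matrix product code words}\label{sec:example}
Let $\cN:A\to B$ be a finite-dimensional quantum channel with $|A|\ge2$. Its \emph{linear rank} $r$ is the real dimension of the image of the Hermitian operators. Thus $\cN$ is injective exactly when $r=|A|^2$.

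An \emph{encoder with memory $\chi$} has a system $M=\mathbb C^\chi$, initially in the state $|0\rangle$. It prepares a code word by applying arbitrary message-dependent channels $\mathcal E_1,\dots,\mathcal E_n:M\to A\ox M$ in turn and discarding $M$. For $\chi=1$ this gives the product states of Theorem \ref{thm:old}, with $\cX=\cS(A)$.

A \emph{pure matrix product state} (MPS) of bond dimension $\chi$ is a unit vector in $A^n$ with amplitudes $\langle0|K^{(n)}_{a_n}\cdots K^{(1)}_{a_1}|0\rangle$, for complex $\chi\times\chi$ matrices $K^{(i)}_a$. Every such state can be prepared by isometries $\mathcal E_i$, with the memory decoupled at the end \cite{Schoen,PVWC}.

\begin{theorem}\label{thm:MPS}
Fix $\chi\ge1$. For encoders with memory $\chi$, the DI capacity of $\cN$ is
\[
 \tfrac12(r-1)\chi^4 .
\]
If $\cN$ is injective and the code words are pure MPS of bond dimension $\chi$, the DI capacity is
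\[
 (|A|-1)\chi^2 .
\]
In both cases the optimal rate converges to this value for all $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$, with or without simultaneous decoding.
\end{theorem}
\begin{proof}
We begin with a parameter count of the kind known for tensor trains \cite{HRS}. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $x,y\in\mathbb K^q$ be nonzero. Let $f$ map $n$ tuples $(K_1^{(i)},\dots,K_p^{(i)})$ of $q\times q$ matrices to the tensor with entries $y^{\mathsf T}K^{(n)}_{a_n}\cdots K^{(1)}_{a_1}x$. Let $\cL_0$ be the set of tuples with $K_1=\1$. For $n>2q$ we claim
\begin{equation}\label{eq:count}
 (p-1)q^2(n-2q)\le\dim f(\cL_0^n)\le(p-1)q^2n ,
\end{equation}
with both bounds doubled if $\mathbb K=\mathbb C$.

The upper bound counts the free entries. For the lower bound assume $p\ge2$. Choose a basis in which neither $x$ nor the functional $y^{\mathsf T}$ has a zero coordinate. Let $Z$ be diagonal in it, with distinct eigenvalues. By the Vandermonde determinant, $(Z^jx)_{0\le j<q}$ and $(y^{\mathsf T}Z^l)_{0\le l<q}$ are bases. Fix the first $q$ and the last $q$ tuples to be $(\1,Z,0,\dots,0)$. For every other site $i$ and every $a$, all the numbers $y^{\mathsf T}Z^lK_a^{(i)}Z^jx$ occur as entries of the tensor, and they determine $K_a^{(i)}$. So $f$ is injective on this affine subspace, which proves Eq.~\eqref{eq:count}.

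If all $K_1^{(i)}$ are invertible, put $G_0=\1$ and $G_i=K_1^{(i)}G_{i-1}$. The substitution
\begin{equation}\label{eq:gauge}
 K_a^{(i)}\mapsto G_i^{-1}K_a^{(i)}G_{i-1},\qquad y\mapsto G_n^{\mathsf T}y
\end{equation}
moves all tuples into $\cL_0$ and leaves the tensor unchanged.

\emph{General encoders.} The letters $(\cN\ox\mathrm{id})\circ\mathcal E$ form a semialgebraic alphabet, and a constant $\mathcal E$ resets the memory. So Theorem \ref{thm:memory} applies. Choose a Hermitian basis $F_1,\dots,F_r$ of the image of $\cN$, with $\Tr F_1=1$ and the other elements traceless. As in Eq.~\eqref{eq:coordinates}, $\Omega_n$ is then identified with $f(\cX^n)$, where $p=r$, $q=\chi^2$, $x=\mu$ and $y=e$.

Trace preservation places $\cX$ in the affine space
\[
 \cL=\{(K_1,\dots,K_r):e^{\mathsf T}K_1=e^{\mathsf T}\}\supset\cL_0 .
\]
The channels $\mathcal E$ have nonempty interior among the linear maps that preserve trace and Hermiticity. Composition with $\cN\ox\mathrm{id}$ maps the latter affinely onto $\cL$, as one sees by choosing Hermitian preimages of the $F_a$. Hence $\cX$ has nonempty interior in $\cL$, and $\dim\Omega_n=\dim f(\cL^n)$ by (S5).

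Again by (S5), we may compute this dimension on the open set where all $K_1^{(i)}$ are invertible. There $G_n^{\mathsf T}e=e$, so Eq.~\eqref{eq:gauge} gives $\dim f(\cL^n)=\dim f(\cL_0^n)$. By Eq.~\eqref{eq:count}, $d=(r-1)\chi^4$.

\emph{Pure code words.} Restrict $\mathcal E$ to isometries, which again gives a semialgebraic alphabet. The isometry
\[
 |0\rangle\mapsto|0\rangle_A|0\rangle_M,\qquad|i\rangle\mapsto|1\rangle_A|i-1\rangle_M\quad(1\le i<\chi),
\]
repeated $\chi$ times, is a reset word. Let $\Omega_n'$ be the set of outputs of pure MPS. Then $\Omega'_n\subset\Omega_n$. Appending the reset word shows that each state in $\Omega_n$ is a marginal of a state in $\Omega'_{n+\chi}$. The two families therefore have the same dimension per letter and the same limiting code rates, and Theorem \ref{thm:memory} applies to the first.

Now take $\mathbb K=\mathbb C$, $p=|A|$ and $q=\chi$. In Eq.~\eqref{eq:gauge}, the change of $y$ adds at most $2\chi$ real parameters. By (S5) and Eq.~\eqref{eq:count}, the unnormalized MPS form a set of real dimension $2(|A|-1)\chi^2n+O(1)$. Removing the norm and the phase lowers this by $2$, and the injective map $\cN^{\ox n}$ preserves it. Thus $d=2(|A|-1)\chi^2$.
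\end{proof}

For instance, every nonconstant qubit depolarizing channel has capacity $\frac32\chi^4$ with general encoders and $\chi^2$ with pure MPS, however strong its noise. Bond dimension two already gives four times the rate of the best pure product code.

\section{Conclusions and discussion}\label{sec:conclusions}
Product structure in the outputs is not needed to pass from packings to DI codes. Polylogarithmically many nearly independent blocks suffice (Theorems \ref{thm:code} and \ref{thm:packing}). The capacity is half a dimension for all memoryless cq-channels (Corollary \ref{cor:memoryless}), and for finite-dimensional semialgebraic channels with a resettable quantum memory (Theorem \ref{thm:memory}). The latter result gives the exact gain from matrix product code words (Theorem \ref{thm:MPS}).

The concatenation and reset hypotheses cannot simply be dropped. Take a semialgebraic memoryless channel of positive capacity, and let one fair coin, stored in the memory, decide whether the whole output block is erased. The dimension per letter is unchanged, and so is the packing rate for $c<\frac12$. Yet all trace distances are at most $\frac12$, so only one message can be identified when $\lambda_1+\lambda_2<\frac12$.

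Several questions remain. For channels with memory and fractal alphabets, we have the packing formula but no dimension formula. For pure MPS over a channel that is not injective, Eq.~\eqref{eq:main} holds, but we have not evaluated it in closed form. Finally, \cite{CDBW:quantum} asks for a converse specific to simultaneous codes. Theorem \ref{thm:packing} gives a tight one, and Theorem \ref{thm:memory} rules out a separation of the two capacities under its hypotheses. For general alphabets, however, the simultaneous formula still involves an optimization over collective measurements.

\end{document}
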